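# On the worst-case average cost of certainty equivalence in partially observed Markov decision processes with bounded span

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive average-cost control of partially observed Markov decision processes with finite state and observation spaces and a compact action space. The discounted value functions of the true model are assumed to have uniformly bounded span. The filter need not be stable. We consider kernel estimates that are consistent in total variation and in relative entropy, and policies that are asymptotically greedy for bounded, slowly varying approximate solutions of the estimated optimality equation. We determine the worst long-run cost over all such estimates and policies. They are all optimal if and only if the true model has no *costly decoy*: a wrong prior which, under a policy optimal for it, predicts the observations correctly but understates the long-run cost. For parametric families with uniformly bounded span, a self-tuning filter extends the sufficiency to every estimator that converges in probability.

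*Keywords:* Adaptive control; Partial observations; Certainty equivalence; Average cost

## 1. Introduction

A certainty equivalence controller acts as though its current estimate of the model were exact. For completely observed chains, the average-cost theory of such controllers goes back to Mandl [2]. With partial observations the estimate also enters the filter, where errors may accumulate. Optimality has therefore been proved under conditions that make the filter forget its past, such as renewal [3] or positivity [4]. Hsu and Arapostathis [1] allow any estimator that converges in probability, provided the action space is finite and all sufficiently long products of transition matrices have comparable rows. They ask what happens under the weaker accessibility hypothesis of [5], and for compact action spaces.

That hypothesis, and its recent relaxation [6], bound the span of the discounted value functions but do not make the filter stable. Average-cost bounds for a controller that filters with a wrong model are obtained in [7] under a contraction condition. The learning algorithms of [8,9] come with regret rates, under positivity and rank conditions or additional assumptions on estimation.

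In this paper we answer both questions of [1], for finite state and observation spaces and a compact action space.

* Suppose the true model has bounded span. Theorem 5.2 identifies the worst cost of certainty equivalence, taken over estimates consistent in total variation and relative entropy and over the asymptotically greedy policies of Definition 3.2. It equals a number $\varrho^\dagger$ defined from the true model alone. This yields a necessary and sufficient condition for optimality, which can hold even when the adaptive filter is inconsistent.
* Suppose the span is bounded uniformly over a parametric family. Theorem 5.3 constructs a policy with cost at most $\varrho^\dagger$ from any estimator that converges in probability. No convergence rate has to be known.
* Example 5.1 shows that the accessibility hypothesis of [5] alone is not enough, even with exact minimizers and a strongly consistent estimator.

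Our policies use value functions that vary slowly in time. Example 5.2 shows that this requirement cannot be dropped, and that it must also be added to [1, Theorem 5.2].

Our condition is related to detectability in filtering [10], but it involves only optimal policies and only errors that affect the cost. It is an analogue, for the hidden state, of the closed-loop identification problem of [11] and of self-confirming equilibrium [12]. We borrow the use of relative entropy for incorrect filters from [13], occupation measures for approximate filters from [14,15], and mixtures over switching rates from [16].

Section 2 sets up the model, and Section 3 introduces the assumptions and policies. Section 4 studies products of transition matrices along a policy. The main results and the examples are in Section 5.

## 2. The POMDP model

The state space is $\mathcal S=\{1,\dots,N\}$, the observation space $\mathcal Y$ is finite, and the action space $\mathbb U$ is compact metric. The cost $c:\mathcal S\times\mathbb U\to[0,1]$ is continuous. A *kernel* is a family of nonnegative matrices $Q(y,u)$, continuous in $u$, such that $\sum_yQ(y,u)$ is stochastic. The true kernel $Q$ gives
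$$Q(y,u)_{ij}=\mathrm{Prob}(X_{t+1}=j,\ Y_{t+1}=y\mid X_t=i,\ U_t=u).$$
Vectors are rows, $\|\cdot\|$ is the $\ell^1$ norm, and $\Delta$ is the set of probability vectors. We write $\mathbf 1$ for the column of ones, and set
$$d(Q,Q')\triangleq\max_{i,u}\sum_{y,j}|Q(y,u)_{ij}-Q'(y,u)_{ij}|.$$
We often use that $\sum_y\|zQ(y,u)\|\le\|z\|$ for $z\in\mathbb R^N$.

A *policy* is a map $\pi$ from finite words over $\mathcal Y$ to $\mathbb U$. It chooses $U_t=\pi(Y^t)$, where $Y^t=(Y_1,\dots,Y_t)$. The set $\Pi$ of policies is compact and metrizable in the product topology. The continuation of $\pi$ after a word $w$ is $\pi^w(w')=\pi(ww')$. Define
$$M^\pi_\emptyset=I,\qquad M^\pi_{wy}=M^\pi_wQ(y,\pi(w)).$$
If $X_0$ has law $\psi_0$, then $\mathbb P^\pi_{\psi_0}(Y^t=w,X_t=j)=(\psi_0M^\pi_w)(j)$. The true filter and the true prediction are
$$\Psi_t=\frac{\psi_0M^\pi_{Y^t}}{\|\psi_0M^\pi_{Y^t}\|},\qquad p_t(y)=\|\Psi_tQ(y,U_t)\|.$$
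A process is *adapted* if its value at time $t$ is a function of $Y^t$. A nonnegative sequence $\xi_t$ is *negligible* if $T^{-1}\sum_{t<T}\mathbb E\,\xi_t\to0$, where $\mathbb E=\mathbb E^\pi_{\psi_0}$.

### 2.1. Ergodic control

Let $\tilde c(\psi,u)=\sum_i\psi(i)c(i,u)$, and
$$J_T(\psi,\pi)\triangleq\frac1T\,\mathbb E^\pi_\psi\sum_{t<T}c(X_t,U_t),\qquad J(\psi,\pi)\triangleq\limsup_{T\to\infty}J_T(\psi,\pi).$$
Bounded functions $V$ on $\Delta$ are extended to $\mathbb R^N_+$ by $V(z)=\|z\|V(z/\|z\|)$ and $V(0)=0$. Put
$$\mathcal L_QV(\psi,u)\triangleq\tilde c(\psi,u)+\sum_yV(\psi Q(y,u)),\qquad \mathcal T_QV(\psi)\triangleq\inf_u\mathcal L_QV(\psi,u).$$
The Hamilton–Jacobi–Bellman (HJB) equation is $\varrho+V=\mathcal T_QV$.

For $\beta\in[0,1)$, let $v_\beta$ be the optimal $\beta$-discounted cost. Set $V_\beta=v_\beta-\min_\Delta v_\beta$ on $\Delta$, and $g_\beta=(1-\beta)\min_\Delta v_\beta$. The discounted optimality equation reads
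$$g_\beta+V_\beta(\psi)=\min_u\Big\{\tilde c(\psi,u)+\beta\sum_yV_\beta(\psi Q(y,u))\Big\}.\tag{1}$$
We say that $Q$ has *span at most $H$* if $V_\beta\le H$ on $\Delta$ for all $\beta$.

**Lemma 2.1.**

(i) *Suppose $0\le V\le H$ and $|\varrho+V-\mathcal T_{Q'}V|\le\eta$ on $\Delta$, for some kernel $Q'$. Then, for all $n\ge1$, $\psi$ and $\pi$,*
$$\liminf_{T\to\infty}J_T(\psi,\pi)\ge\varrho-\eta-H/n-n\,d(Q,Q').$$

(ii) *$V_\beta$ is Lipschitz on $\mathbb R_+^N$ with constant $(1-\beta)^{-1}$. If $Q$ has span at most $H$ and $u$ attains the minimum in (1), then*
$$g_\beta+V_\beta(\psi)\le\mathcal T_QV_\beta(\psi)\le\mathcal L_QV_\beta(\psi,u)\le g_\beta+V_\beta(\psi)+(1-\beta)H.$$

(iii) *If $Q$ has span at most $H$, then $g_\beta$ converges to a number $\varrho^*$ as $\beta\to1$. For every $\psi$,*
$$\inf_\pi J(\psi,\pi)=\inf_\pi\liminf_{T\to\infty}J_T(\psi,\pi)=\varrho^*.$$

**Proof.** Sum the inequality $\mathcal L_{Q'}V\ge\varrho-\eta+V$ along the filter of $Q'$. This shows that every $n$-step average cost under $Q'$ is at least $\varrho-\eta-H/n$. Replacing $Q'$ by $Q$ changes the law of the first $n$ steps by at most $n\,d(Q,Q')$ in $\ell^1$. Applying the resulting bound on consecutive blocks of length $n$ proves (i).

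The function $v_\beta$ is an infimum of linear forms with coefficients in $[0,(1-\beta)^{-1}]$, and its minimum lies in the same interval. This gives the Lipschitz bound. The rest of (ii) follows from (1).

By (i) and (ii), every policy has $\liminf J_T\ge g_\beta-(1-\beta)H$. By (ii), a policy that minimizes in (1) has $J\le g_\beta+(1-\beta)H$. Letting $\beta\to1$ proves (iii). □

A policy is *optimal* from $\psi$ if $J(\psi,\pi)=\varrho^*$.

## 3. Adaptive control

### 3.1. Assumptions on the model

**Assumption 3.1.** The true kernel $Q$ has span at most $H$, for some $H<\infty$.

**Remark 3.1.** Let $\psi^-$ minimize and $\psi^+$ maximize $v_\beta$, and let $\pi$ be discount-optimal from $\psi^-$. The *relative accessibility* condition of [5], as restated in [6, Section IV], asks for constants $\eta>0$ and $k_0$ with the following property. For all $\beta$ near $1$, there are $k\le k_0$ and a set of words of length $k$, of probability at least $\eta$ from $\psi^-$, on which
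$$\|\psi^+M^\pi_w\|\ge\eta\|\psi^-M^\pi_w\|,\qquad \frac{\psi^-M^\pi_w}{\|\psi^-M^\pi_w\|}\ge\eta\,\frac{\psi^+M^\pi_w}{\|\psi^+M^\pi_w\|}.$$
This condition implies Assumption 3.1, as does the weaker condition of [6]; see [6, Theorem 3 and Proposition 4].

**Definition 3.1.** A triple $(\mu,\nu,\pi)\in\Delta\times\Delta\times\Pi$ is *confounded* if $\|\mu M^\pi_w\|=\|\nu M^\pi_w\|$ for all words $w$. A confounded triple is a *decoy* if, in addition,

(i) $\mu M_w^\pi$ and $\nu M_w^\pi$ have disjoint supports for all $w$, and

(ii) $J(\nu,\pi)=\varrho^*$.

A decoy is *costly* if $J(\mu,\pi)>\varrho^*$. We set
$$\varrho^\dagger\triangleq\sup\big(\{\varrho^*\}\cup\{J(\mu,\pi):(\mu,\nu,\pi)\text{ is a decoy}\}\big).$$

Thus a controller that believes $\nu$ when the truth is $\mu$ regards $\pi$ as optimal, and never sees evidence to the contrary. We have $\varrho^\dagger=\varrho^*$ exactly when there is no costly decoy.

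A nonnegative matrix is *scrambling* if any two rows, equal or not, have positive entries in a common column.

**Proposition 3.1.** *Under Assumption 3.1, each of the following excludes costly decoys.*

(i) *The cost is observed in the mean: $c(i,u)=\sum_{y,j}Q(y,u)_{ij}\varphi(y,u)$ for a bounded function $\varphi$.*

(ii) *For some $n$, every product $Q(y_1,u_0)\cdots Q(y_n,u_{n-1})$ is zero or scrambling.*

(iii) *We have $Q(y,u)=P(u)O(y,u)$, with $P(u)$ stochastic, $O(y,u)\ge0$ diagonal and $\sum_yO(y,u)=I$. Call $u$ resolving if $P(u)$ is scrambling or the matrix $(O(y,u)_{jj})_{j,y}$ has rank $N$. From every prior, every optimal policy uses a resolving action with positive probability.*

**Proof.** In case (i), $\mathbb E\,c(X_t,U_t)=\mathbb E\,\varphi(Y_{t+1},U_t)$ depends only on the law of the observations.

In case (ii), take a word $w$ of length $n$ with $\mu M^\pi_w\ne0$. Then $M_w^\pi$ is scrambling, so the supports of $\mu M^\pi_w$ and $\nu M^\pi_w$ intersect.

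In case (iii), a decoy would have a word $w$ such that $u=\pi(w)$ is resolving and both $a=\mu M^\pi_w$ and $b=\nu M^\pi_w$ are nonzero. In the rank case, confounding gives $aP(u)=bP(u)$. So in both cases $aP(u)$ and $bP(u)$ have a common positive coordinate $j$. Any $y$ with $O(y,u)_{jj}>0$ then violates disjointness at $wy$. □

Case (i) places no further restriction on the dynamics. Case (iii) covers maintenance models in which it is suboptimal never to replace or inspect, however the filter behaves under the remaining actions.

### 3.2. The adaptive policy

By *estimates* we mean an adapted sequence of kernels $\hat Q_t$. Their errors are
$$\delta_t\triangleq d(\hat Q_t,Q),\qquad h_t\triangleq\sum_{y,j}Q(y,U_t)_{X_tj}\log\frac{Q(y,U_t)_{X_tj}}{\hat Q_t(y,U_t)_{X_tj}}.$$
The estimates are *regular* if $\delta_t$ and $h_t$ are negligible. If $\hat Q_t\ge aQ$ entrywise for a constant $a>0$, then $\log x\le x-1$ gives $h_t\le\delta_t/a$. In that case convergence in probability implies regularity.

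Fix $\hat\psi_0\in\Delta$ whose support contains that of $\psi_0$. The *plug-in filter*, which is the recursion used in [1], is
$$\hat\Psi_0=\hat\psi_0,\qquad \hat\Psi_{t+1}=\frac{b_t(Y_{t+1})}{\|b_t(Y_{t+1})\|},\qquad b_t(y)\triangleq\hat\Psi_t\hat Q_t(y,U_t).\tag{2}$$
If the denominator vanishes, $\hat\Psi_{t+1}$ is chosen arbitrarily.

**Definition 3.2.** Let estimates $\hat Q_t$ and an adapted filter $\hat\Psi_t$ be given. A policy is a *certainty equivalence policy* if there are a constant $H'$, adapted numbers $\varrho_t$, and adapted functions $V_t:\Delta\to[0,H']$, for which the following sequences are negligible:
$$\eta_t\triangleq\sup_\Delta|\varrho_t+V_t-\mathcal T_{\hat Q_t}V_t|,$$
$$\eta'_t\triangleq\mathcal L_{\hat Q_t}V_t(\hat\Psi_t,U_t)-\mathcal T_{\hat Q_t}V_t(\hat\Psi_t),\qquad \eta''_t\triangleq\sup_\Delta|V_{t+1}-V_t|.$$

The usual source of such policies is the following parametric setting.

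**Assumption 3.2.** We have $Q=Q_{\theta^*}$ for a family $\{Q_\theta\}$ that is continuous in $\theta$ with respect to $d$, and every $Q_\theta$ has span at most $H$. An adapted estimator $\hat\Theta_t$ converges to $\theta^*$ in probability under every policy.

Freeze the estimator between consecutive squares:
$$\check\Theta_t\triangleq\hat\Theta_{\lfloor\sqrt t\rfloor^2},\qquad \hat Q_t\triangleq Q_{\check\Theta_t}.\tag{3}$$
One may then take for $(\varrho_t,V_t)$ uniformly bounded solutions of the HJB equations of these kernels, and let $U_t$ be a minimizer up to a vanishing error. By Lemma 2.1(ii), one may instead take the pair $(g_\beta,V_\beta)$ of $\hat Q_t$ with $1-\beta=(\lfloor\sqrt t\rfloor+1)^{-1}$, and minimize in (1). In both cases $V_t$ changes only at squares, so $\eta''_t$ is negligible.

Under Assumption 3.2 the estimates need not be regular, since they may give probability zero to possible transitions. For this case we introduce a *self-tuning filter*. Let $R$ be the matrix with all entries equal to $(N|\mathcal Y|)^{-1}$. For $k\ge1$ put $\epsilon_k=2^{-k}$ and
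$$A^k_t(y)\triangleq(1-2\epsilon_k)\hat Q_t(y,U_t)+\epsilon_kR,\qquad z^k_0=2^{-k}\hat\psi_0,\qquad z^k_{t+1}=z^k_tA^k_t(Y_{t+1}).$$
With $\sigma_t=\sum_k\|z^k_t\|>0$, define
$$\hat\Psi_t\triangleq\frac1{\sigma_t}\sum_kz^k_t,\qquad b_t(y)\triangleq\frac1{\sigma_t}\sum_kz^k_tA^k_t(y),\qquad \bar\epsilon_t\triangleq\frac1{\sigma_t}\sum_k\epsilon_k\|z^k_t\|.\tag{4}$$
The rows of $\sum_yA^k_t(y)$ sum to $1-\epsilon_k$. This loss of mass is deliberate: it penalizes components that add more noise than the data require.

For either filter, write $\hat\Psi_{t+1}(y)$ for the value of $\hat\Psi_{t+1}$ when $Y_{t+1}=y$. Then $b_t(y)=\|b_t(y)\|\hat\Psi_{t+1}(y)$. The *prediction error* is
$$\gamma_t\triangleq\sum_y\big|p_t(y)-\|b_t(y)\|\big|.$$

## 4. Products of nonnegative matrices

We first compare the true matrix products with arbitrary adapted products. We then show that a filter which is nearly Bayesian and predicts well can misjudge the long-run cost only through decoys.

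**Lemma 4.1.** *Let $A_t(y)$ be adapted nonnegative matrices, let $z_0\in\mathbb R_+^N$, and put $z_T=z_0A_0(Y_1)\cdots A_{T-1}(Y_T)$. Then*
$$\mathbb E\log\frac{\|\psi_0M^\pi_{Y^T}\|}{\|z_T\|}\le\sum_i\psi_0(i)\log\frac{\psi_0(i)}{z_0(i)}+\sum_{t<T}\mathbb E\log\frac{Q(Y_{t+1},U_t)_{X_tX_{t+1}}}{A_t(Y_{t+1})_{X_tX_{t+1}}}.$$

**Proof.** For each observation word, expand both norms as sums over state paths and apply the log-sum inequality. Then sum over the words. □

Let $\mathcal Z=\Delta\times\Delta\times\Pi$, and let $\mathcal E\subset\mathcal Z$ be the closed set of confounded triples. Define a Markov transition operator on $\mathcal Z$ by
$$\mathcal Pf(\mu,\nu,\pi)\triangleq\sum_y\|\mu Q(y,\pi(\emptyset))\|\,f(\mu_y,\nu_y,\pi^y).$$
Here $\mu_y$ is the normalization of $\mu Q(y,\pi(\emptyset))$, with $\mu_y=\mu$ if that vector vanishes, and $\nu_y$ is defined likewise. A chain started in $\mathcal E$ remains there. Put
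$$f_1(\mu,\nu,\pi)=\tilde c(\mu,\pi(\emptyset)),\qquad f_2(\mu,\nu,\pi)=\tilde c(\nu,\pi(\emptyset)).$$

**Lemma 4.2.** *Suppose Assumption 3.1 holds. Let $m$ be a $\mathcal P$-invariant probability measure with $m(\mathcal E)=1$ and $\int f_2\,dm\le\varrho^*$. Then $\int f_1\,dm\le\varrho^\dagger$.*

**Proof.** On $\mathcal E$ we have
$$\mathcal P^tf_1=\mathbb E^\pi_\mu c(X_t,U_t),\qquad \mathcal P^tf_2=\mathbb E^\pi_\nu c(X_t,U_t).$$
Apply Birkhoff's theorem to the stationary chain, and condition on its initial state. It follows that $J_T(\mu,\pi)$ and $J_T(\nu,\pi)$ converge $m$-a.e., and that the limits have integrals $\int f_1\,dm$ and $\int f_2\,dm$. Since $J\ge\varrho^*$ everywhere, $J(\nu,\pi)=\varrho^*$ for $m$-a.e. triple.

Next let $f_0(\mu,\nu,\pi)=\|\mu-\nu\|$. On $\mathcal E$,
$$\mathcal P^nf_0=\sum_{|w|=n}\|(\mu-\nu)M^\pi_w\|\le f_0.\tag{5}$$
Both sides have the same integral. Hence, $m$-a.e., equality holds in (5) for all $n$.

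Fix a triple with all these properties. It suffices to show that $J(\mu,\pi)\le\varrho^\dagger$. This is clear if $\mu=\nu$. Otherwise let $a=\frac12\|\mu-\nu\|$, and write
$$\mu=a\mu'+(1-a)\lambda,\qquad \nu=a\nu'+(1-a)\lambda,$$
where $\mu',\nu',\lambda\in\Delta$, and $\mu'$ and $\nu'$ have disjoint supports.

By linearity, $(\mu',\nu',\pi)$ is confounded. Equality in (5) becomes
$$\sum_{|w|=n}\|\mu'M^\pi_w-\nu'M^\pi_w\|=2=\sum_{|w|=n}\big(\|\mu'M^\pi_w\|+\|\nu'M^\pi_w\|\big).$$
Therefore $\mu'M^\pi_w$ and $\nu'M^\pi_w$ have disjoint supports for every $w$.

Now $J_T$ is affine in the prior, and $J_T(\nu,\pi)\to\varrho^*$. By Lemma 2.1(iii), both $J_T(\nu',\pi)$ and $J_T(\lambda,\pi)$ have lower limit at least $\varrho^*$. Hence $J_T(\nu',\pi)\to\varrho^*$, and $(\mu',\nu',\pi)$ is a decoy. Finally,
$$J_T(\mu,\pi)-J_T(\nu,\pi)=a\big(J_T(\mu',\pi)-J_T(\nu',\pi)\big),$$
so $J(\mu,\pi)\le\varrho^*+a(\varrho^\dagger-\varrho^*)\le\varrho^\dagger$. □

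**Lemma 4.3.** *Suppose Assumption 3.1 holds. Let $\hat\Psi_t$ be any adapted $\Delta$-valued process such that*
$$r_t\triangleq\sum_y\big\|p_t(y)\hat\Psi_{t+1}(y)-\hat\Psi_tQ(y,U_t)\big\|$$
*is negligible, and*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\tilde c(\hat\Psi_t,U_t)\le\varrho^*.\tag{6}$$
*Then $J(\psi_0,\pi)\le\varrho^\dagger$.*

**Proof.** Let $Z_t=(\Psi_t,\hat\Psi_t,\pi^{Y^t})$, and let $m_T$ be the average of the laws of $Z_0,\dots,Z_{T-1}$. Since $\mathcal Z$ is compact, there is a subsequence along which $J_T(\psi_0,\pi)\to J(\psi_0,\pi)$ and $m_T$ converges weakly to some $m$. Then $\int f_1\,dm=J(\psi_0,\pi)$ and $\int f_2\,dm\le\varrho^*$. It remains to verify the other two hypotheses of Lemma 4.2.

*Step 1: $m(\mathcal E)=1$.* Fix $t$ and $Y^t$, and let $M_w$ denote the products associated with the policy $\pi^{Y^t}$. Let $\hat\Psi[w]$ be the value of $\hat\Psi_{t+|w|}$ when the next observations form the word $w$. Put
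$$D_w=\|\Psi_tM_w\|\,\hat\Psi[w]-\hat\Psi_tM_w,\qquad G_n=\sum_{|w|=n}\|D_w\|.$$
Let $u$ be the action and $p(\cdot\mid w)$ the true prediction after $w$. Then
$$D_{wy}=\|\Psi_tM_w\|\big(p(y\mid w)\hat\Psi[wy]-\hat\Psi[w]Q(y,u)\big)+D_wQ(y,u),$$
where the first term is zero if $\Psi_tM_w=0$. Thus $G_0=0$ and $G_{n+1}\le G_n+\mathbb E[r_{t+n}\mid Y^t]$.

The function
$$F_n(\mu,\nu,\pi)=\sum_{|w|=n}\big|\|\mu M^\pi_w\|-\|\nu M^\pi_w\|\big|$$
is continuous, and $F_n(Z_t)\le G_n$. Hence $\mathbb EF_n(Z_t)\le\sum_{s=t}^{t+n-1}\mathbb E\,r_s$. It follows that $\int F_n\,dm=0$ for all $n$, which is the claim.

*Step 2: $m$ is invariant.* Let $\nu_y$ be the update of $\nu=\hat\Psi_t$ used in the definition of $\mathcal P$. Since $\nu Q(y,U_t)=\|\nu Q(y,U_t)\|\nu_y$, the triangle inequality gives
$$p_t(y)\|\hat\Psi_{t+1}(y)-\nu_y\|\le2\big\|p_t(y)\hat\Psi_{t+1}(y)-\nu Q(y,U_t)\big\|.$$
So if $f$ is continuous on $\mathcal Z$ and $L$-Lipschitz in $\nu$, then
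$$|\mathbb Ef(Z_{t+1})-\mathbb E\,\mathcal Pf(Z_t)|\le2L\,\mathbb E\,r_t.$$
Consequently $\int(\mathcal Pf-f)\,dm_T\to0$.

The bounded Borel function $\mathcal Pf$ is continuous at every point of $\mathcal E$. Indeed, at such a point each term either has both normalizing constants positive, or has a weight that tends to zero. By Step 1 we may pass to the limit, and $\int\mathcal Pf\,dm=\int f\,dm$. These functions $f$ are dense in $C(\mathcal Z)$, so $m$ is invariant. □

## 5. Main results

The first result replaces the filter consistency theorem [1, Theorem 5.1]. It concerns predictions rather than filters, and needs no assumption on the dynamics.

**Theorem 5.1.** *Let the true kernel and the policy be arbitrary.*

(i) *For the plug-in filter (2), if $h_t$ is negligible, then so is $\gamma_t$.*

(ii) *For the self-tuning filter (4), if $\delta_t$ is negligible, then so are $\gamma_t$ and $\bar\epsilon_t$.*

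**Proof.** Let $C_0=\sum_i\psi_0(i)\log(\psi_0(i)/\hat\psi_0(i))$, which is finite. Note that $\|\psi_0M^\pi_{Y^T}\|=\prod_{t<T}p_t(Y_{t+1})$.

For (i), apply Lemma 4.1 with $A_t(y)=\hat Q_t(y,U_t)$ and $z_0=\hat\psi_0$. Its right-hand side is finite. So $z_T\ne0$ a.s., and $\|z_T\|=\prod_{t<T}\|b_t(Y_{t+1})\|$. By Pinsker's inequality,
$$\frac12\sum_{t<T}\mathbb E\gamma_t^2\le\sum_{t<T}\mathbb E\sum_yp_t(y)\log\frac{p_t(y)}{\|b_t(y)\|}\le C_0+\sum_{t<T}\mathbb E\,h_t.$$
The assertion follows from the Cauchy–Schwarz inequality.

For (ii), we have $\sigma_0=1$, $\sigma_{t+1}=\sigma_t\|b_t(Y_{t+1})\|$, and $\sum_y\|b_t(y)\|=1-\bar\epsilon_t$. Let $q_t(y)=\|b_t(y)\|/(1-\bar\epsilon_t)$. Pinsker's inequality and $-\log(1-x)\ge x$ give, for every $k$,
$$\sum_{t<T}\mathbb E\Big[\tfrac12\|p_t-q_t\|^2+\bar\epsilon_t\Big]\le\mathbb E\log\frac{\|\psi_0M^\pi_{Y^T}\|}{\sigma_T}\le\mathbb E\log\frac{\|\psi_0M^\pi_{Y^T}\|}{\|z^k_T\|}.\tag{7}$$
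Let $k\ge2$. Since $A^k_t\ge(1-2\epsilon_k)(\hat Q_t+\epsilon_kR)$, we have, entrywise,
$$\log\frac{Q}{A^k_t}\le-\log(1-2\epsilon_k)+\frac{|Q-\hat Q_t|}{\epsilon_kR}\le4\epsilon_k+\frac{N|\mathcal Y|\,\delta_t}{\epsilon_k}.$$
By Lemma 4.1, the right-hand side of (7) is at most
$$C_0+k\log2+4\epsilon_kT+\frac{N|\mathcal Y|}{\epsilon_k}\sum_{t<T}\mathbb E\,\delta_t.$$
Divide by $T$, let $T\to\infty$, and then let $k\to\infty$. This shows that $\bar\epsilon_t$ and $\|p_t-q_t\|$ are negligible. Finally, $\gamma_t\le\|p_t-q_t\|+\bar\epsilon_t$. □

To treat both filters together, put
$$\alpha_t\triangleq\sum_y\|b_t(y)-\hat\Psi_t\hat Q_t(y,U_t)\|,\qquad \zeta_t\triangleq\sum_y\big|V_t(b_t(y))-V_t(\hat\Psi_t\hat Q_t(y,U_t))\big|.$$
Both vanish for the plug-in filter.

**Lemma 5.1.** *Suppose Assumption 3.1 holds, and let $\pi$ be a certainty equivalence policy for one of the two filters. If $\delta_t$, $\gamma_t$, $\alpha_t$ and $\zeta_t$ are negligible, then $J(\psi_0,\pi)\le\varrho^\dagger$.*

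**Proof.** We verify the hypotheses of Lemma 4.3. First, $r_t\le\gamma_t+\alpha_t+\delta_t$, so $r_t$ is negligible. Next, Definition 3.2 gives
$$\tilde c(\hat\Psi_t,U_t)+\sum_yV_t(\hat\Psi_t\hat Q_t(y,U_t))\le\varrho_t+V_t(\hat\Psi_t)+\eta_t+\eta'_t.$$
Moreover,
$$\mathbb E[V_t(\hat\Psi_{t+1})\mid Y^t]=\sum_yp_t(y)V_t(\hat\Psi_{t+1}(y))\le\sum_yV_t(b_t(y))+H'\gamma_t.$$
Combining these, we obtain
$$\mathbb E\,\tilde c(\hat\Psi_t,U_t)\le\mathbb E\big[\varrho_t+V_t(\hat\Psi_t)-V_{t+1}(\hat\Psi_{t+1})+\eta_t+\eta_t'+\eta_t''+\zeta_t+H'\gamma_t\big].$$
For each history, Lemma 2.1(i) with $Q'=\hat Q_t$ gives
$$\varrho_t\le\varrho^*+\eta_t+H'/n+n\delta_t,\qquad n\ge1.$$
Average over $t<T$, let $T\to\infty$, and then let $n\to\infty$. This yields (6). □

**Theorem 5.2.** *Suppose Assumption 3.1 holds. Then*
$$\sup J(\psi_0,\hat\pi)=\varrho^\dagger,$$
*where the supremum is over all priors, all regular estimates, and all certainty equivalence policies $\hat\pi$ for the plug-in filter. In particular, all these policies are optimal if and only if there is no costly decoy.*

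*The supremum is unchanged if one requires $\hat\psi_0=\psi_0$, $\hat Q_t\ge\frac12Q$ and $\delta_t\le2/(t+2)$.*

**Proof.** The upper bound follows from Theorem 5.1(i) and Lemma 5.1.

For the lower bound, let $\ell_t=\lfloor\sqrt t\rfloor+1$, and let $(\varrho_t,V_t)$ be the pair $(g_\beta,V_\beta)$ of the true kernel with $1-\beta=1/\ell_t$. By Lemma 2.1, $V_t$ is $\ell_t$-Lipschitz and $\varrho_t\to\varrho^*$. Also $\eta''_t$ is negligible. Taking $\hat Q_t=Q$ and minimizing in (1) gives a certainty equivalence policy. Hence the supremum is at least $\varrho^*$.

Now let $(\mu,\nu,\pi)$ be a decoy. We show that $\pi$ itself is a certainty equivalence policy for suitable estimates, with $\psi_0=\hat\psi_0=\mu$.

Let $\nu_t$ be the normalization of $\nu M^\pi_{Y^t}$. It is a.s. well defined, because the triple is confounded. Set
$$\hat Q_t(y,u)\triangleq\frac{t+1}{t+2}\,Q(y,u)+\frac1{t+2}\,\mathbf 1\nu_tQ(y,u),$$
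with $\hat Q_t=Q$ on histories of probability zero. These are kernels, and they satisfy $\hat Q_t\ge\frac12Q$ and $\delta_t\le2/(t+2)$. In particular they are regular.

Confounding gives $\|\nu_tQ(y,U_t)\|=p_t(y)$. By induction in (2),
$$\hat\Psi_t=\frac1{t+1}\Psi_t+\frac t{t+1}\nu_t.\tag{8}$$
Lemma 2.1(ii) gives $\eta_t\le H/\ell_t+\ell_t\delta_t\to0$. Since $\ell_t(\|\hat\Psi_t-\nu_t\|+\delta_t)\to0$, we also have
$$\begin{aligned}0\le\eta'_t&\le\mathcal L_{\hat Q_t}V_t(\hat\Psi_t,U_t)-\varrho_t-V_t(\hat\Psi_t)+\eta_t\\&\le\mathcal L_QV_t(\nu_t,U_t)-\varrho^*-V_t(\nu_t)+o(1),\end{aligned}$$
where the $o(1)$ term is deterministic.

The last line depends only on the observations, which have the same law under $\mathbb P^\pi_\mu$ and $\mathbb P^\pi_\nu$. Under $\mathbb P_\nu^\pi$, the process $\nu_t$ is the true filter. Therefore
$$\mathbb E^\pi_\mu\eta'_t\le\mathbb E^\pi_\nu\big[c(X_t,U_t)+V_t(\nu_{t+1})-V_t(\nu_t)\big]-\varrho^*+o(1).$$
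The terms in $V_t$ telescope, except at squares. Hence
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E^\pi_\mu\eta'_t\le J(\nu,\pi)-\varrho^*=0.$$
Thus $\pi$ is a certainty equivalence policy, and its cost is $J(\mu,\pi)$. Taking the supremum over decoys completes the proof. □

**Remark 5.1.** By (8), the existence of any decoy allows $\|\Psi_t-\hat\Psi_t\|\to2$. This happens, for instance, if a constant, unobserved and irrelevant binary label is added to the state of a model satisfying Assumption 3.1 and Proposition 3.1(i). All policies in Theorem 5.2 are nevertheless optimal for that model. So the theorem applies where the conclusion of [1, Theorem 5.1] fails.

We now remove the entropy condition. Use the estimates (3) and the self-tuning filter (4). Put $\Sigma_t=\sum_{s<t}\bar\epsilon_s$, and define
$$1-\beta_t\triangleq\frac{\sqrt{n+1+\Sigma_{n^2}}}{n+1},\qquad n^2\le t<(n+1)^2.\tag{9}$$
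Since $0<\bar\epsilon_s\le\frac12$, we have $\beta_t\in[0,1)$. Let $\hat\pi$ choose a minimizer in (1) for the kernel $\hat Q_t$, the discount factor $\beta_t$, and the belief $\hat\Psi_t$. This policy uses neither $H$ nor a bound on the estimation error.

**Theorem 5.3.** *Under Assumption 3.2, this policy satisfies $J(\psi_0,\hat\pi)\le\varrho^\dagger$. In particular, it is optimal if the true model has no costly decoy.*

**Proof.** The errors $\delta_t$ are bounded and tend to zero in probability, so they are negligible. By Theorem 5.1(ii), $\gamma_t$ is negligible and $\mathbb E\Sigma_T=o(T)$. Jensen's inequality in (9) then gives $\mathbb E(1-\beta_t)\to0$.

Let $(\varrho_t,V_t)$ be the pair $(g_{\beta_t},V_{\beta_t})$ of $\hat Q_t$. It changes only at squares, and $\eta_t,\eta'_t\le(1-\beta_t)H$ by Lemma 2.1(ii). Hence $\hat\pi$ is a certainty equivalence policy.

By (4), $\alpha_t\le3\bar\epsilon_t$, which is negligible. The Lipschitz bound gives $\zeta_t\le3\bar\epsilon_t/(1-\beta_t)$. For $n^2\le t<(n+1)^2$ we have $\Sigma_{t+1}\le\Sigma_{n^2}+n+1$. Therefore
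$$\sum_{t<T}\frac{\bar\epsilon_t}{1-\beta_t}\le(\sqrt T+1)\sum_{t<T}\frac{\Sigma_{t+1}-\Sigma_t}{\sqrt{\Sigma_{t+1}}}\le2(\sqrt T+1)\sqrt{\Sigma_T}.$$
The expectation of the right-hand side is $o(T)$. So $\zeta_t$ is negligible, and Lemma 5.1 applies. □

The lower bound in Theorem 5.2 uses estimates outside any prescribed family, together with the tolerances of Definition 3.2. The next example needs neither. In both examples, $\mathcal Y=\{0,1\}$ and $\bar Y_t$ is the mean of $Y_1,\dots,Y_t$, with $\bar Y_0=0$.

**Example 5.1 (relative accessibility is not sufficient).** The states are $0$ (start), $1$ (sound) and $2$ (faulty), and $\theta\in[0,\frac12]$. The observations are independent Bernoulli variables with mean $\frac14+\theta$, independent of the states. There are two actions.

* In state $0$, either action costs $-2$ and leads to state $1$ or $2$ with equal probability.
* In states $1$ and $2$, *repair* costs $1$ and leads to state $1$.
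* *Continue* costs $0$ in state $1$ and leaves it unchanged. In state $2$ it costs $1$, and the state changes to $1$ with probability $\theta$ and otherwise remains $2$.

An affine change brings the costs into $[0,1]$ without affecting the argument.

The discounted value is at most $-1$ at state $0$, and nonnegative on the face spanned by states $1$ and $2$. By concavity, state $0$ is its unique minimizer. One step from it leads to the belief $(0,\frac12,\frac12)$, and one step from any belief leads into that face. Thus relative accessibility holds with $k_0=1$ and $\eta=\frac12$, for all $\theta$.

On the face, let $x$ be the probability of state $2$. For $\theta>0$, the HJB equation is solved by
$$\varrho=0,\qquad V(x)=\min\{1,x/\theta\},$$
and the equation itself extends $V$ to $\Delta$. For $x<\theta$, the unique minimizer is *continue*.

The estimator
$$\hat\Theta_t=\min\Big\{\tfrac12,\ \max\big\{\bar Y_t-\tfrac14,\ \tfrac1{t+2}\big\}\Big\}$$
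is strongly consistent for every $\theta$ and every policy. Take $\theta^*=0$ and $\psi_0=\hat\psi_0=(0,\frac34,\frac14)$, and use (2) and (3). The estimates are regular, since $Q_\theta\ge\frac16Q_0$.

We have $\check\Theta_t\ge1/(t+2)$. As long as no repair has occurred, the estimated fault probability is therefore
$$\hat x_t=\frac14\prod_{s<t}(1-\check\Theta_s)\le\frac1{4(t+1)}<\check\Theta_t.$$
So the controller never repairs. Its average cost is $\frac14$, while the optimal cost is $0$. The costly decoy consists of the true state $2$, the believed state $1$, and the policy that always continues.

**Remark 5.2.** Under [1, Assumption 3.1], products $M$ of a fixed length have positive row sums and satisfy $\mu M\ge\varepsilon\nu M$ for all $\mu,\nu\in\Delta$. So relative accessibility holds uniformly in $\theta$, and Proposition 3.1(ii) applies. In that setting, [1, Theorem 5.1] gives $\mathbb E\|\Psi_t-\hat\Psi_t\|\to0$ without an entropy condition. Since $\gamma_t\le\|\Psi_t-\hat\Psi_t\|+\delta_t$, Lemma 5.1 recovers [1, Theorem 5.2] whenever $\eta''_t$ is negligible. This is so if the HJB solution is continuous in $\theta$ in the supremum norm. Such continuity is asserted in [1, Theorem 3.1] as a consequence of uniqueness, but both can fail.

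**Example 5.2 (slow variation is needed).** Let $\mathcal S=\mathbb U=\{1,2\}$, $c(i,u)=1_{\{i\ne u\}}$, and $|\theta|\le\frac18$. The observations are independent Bernoulli variables with mean $\frac12+\theta$, independent of the states. After action $u$, the next state has law $q_u$, where
$$q_1=q_1(\theta)=(\tfrac34+\theta,\tfrac14-\theta),\qquad q_2=(\tfrac14,\tfrac34).$$
Every $Q_\theta(y,u)$ has identical positive rows, so [1, Assumption 3.1] holds with block length one.

With $s=V(q_2)-V(q_1)$, the HJB equation reduces to
$$\varrho=\min\{\tfrac14-\theta,\ \tfrac34+\theta+s\}=\min\{\tfrac34-s,\ \tfrac14\}.$$
At $\theta=0$, every $s\in[-\frac12,\frac12]$ is a solution. For $\theta>0$ the only solution is $s=\frac12+\theta$, and for $\theta<0$ it is $s=-\frac12-\theta$. At a belief $\psi$, action $1$ is strictly preferred if $\psi(2)-\psi(1)<s$, and action $2$ if the reverse strict inequality holds.

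Let $\hat\Theta_t$, for $t\ge1$, be the projection of
$$\bar Y_t-\tfrac12+(-1)^{\lfloor t/2\rfloor}t^{-1/4}$$
onto $[-\frac18,\frac18]$. This estimator is strongly consistent for every $\theta$. Use it without freezing, as in [1], and take $\theta^*=0$. Almost surely, its signs eventually repeat the pattern $+,+,-,-$, and $|\hat\Theta_{t-1}/\hat\Theta_t|\to1$.

When $\hat\Theta_t>0$, the controller chooses action $1$. When $\hat\Theta_t<0$ and the previous action was $1$, the belief is $q_1(\hat\Theta_{t-1})$. The controller then chooses action $2$ if $2\hat\Theta_{t-1}<\hat\Theta_t$, and action $1$ if $2\hat\Theta_{t-1}>\hat\Theta_t$. The actions therefore eventually repeat $1,1,1,2$.

A change of action has expected cost $\frac34$, and a repeated action has expected cost $\frac14$. The average cost is thus $\frac12$, whereas $\varrho^*=\frac14$. With the freezing (3), Theorem 5.2 restores optimality.

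## 6. Conclusion

For models with bounded span and compact action space, the worst cost of certainty equivalence with regular estimates is $\varrho^\dagger$. Optimality is therefore decided by costly decoys, and does not require a consistent filter. When the span is bounded uniformly over a parametric family, the self-tuning filter achieves the same upper bound with any estimator that converges in probability. The proof of the upper bound uses compactness and gives no rate of convergence. Quantitative versions, and the extension to infinite observation spaces, are left open.

## References

[1] S.-P. Hsu, A. Arapostathis, On the adaptive control of a class of partially observed Markov decision processes, J. Math. Anal. Appl. (2011), doi:10.1016/j.jmaa.2011.03.004.

[2] P. Mandl, Estimation and control in Markov chains, Adv. Appl. Probab. 6 (1974) 40–60.

[3] E. Fernández-Gaucherand, A. Arapostathis, S.I. Marcus, Analysis of an adaptive control scheme for a partially observed controlled Markov chain, IEEE Trans. Automat. Control 38 (1993) 987–993.

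[4] T.E. Duncan, B. Pasik-Duncan, L. Stettner, Adaptive control of a partially observed discrete time Markov process, Appl. Math. Optim. 37 (1998) 269–293.

[5] S.-P. Hsu, D.-M. Chuang, A. Arapostathis, On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion, Systems Control Lett. 55 (2006) 165–173.

[6] S.-P. Hsu, Coupled projective accessibility for average-cost POMDPs, arXiv:2612.09528, 2026.

[7] Y.E. Demirci, A.D. Kara, S. Yüksel, Sensitivity to information channel and model perturbations in partially observable stochastic control, arXiv:2508.10658.

[8] Y. Xiong, N. Chen, X. Gao, X. Zhou, Sublinear regret for learning POMDPs, arXiv:2107.03635.

[9] M. Jafarnia-Jahromi, R. Jain, A. Nayyar, Online learning for unknown partially observable MDPs, arXiv:2102.12661.

[10] R. van Handel, Observability and nonlinear filtering, Probab. Theory Related Fields 145 (2009) 35–74.

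[11] V. Borkar, P. Varaiya, Adaptive control of Markov chains, I: Finite parameter set, IEEE Trans. Automat. Control 24 (1979) 953–957.

[12] D. Fudenberg, D.K. Levine, Self-confirming equilibrium, Econometrica 61 (1993) 523–545.

[13] J.M.C. Clark, D.L. Ocone, C. Coumarbatch, Relative entropy and error bounds for filtering of Markov processes, Math. Control Signals Systems 12 (1999) 346–360.

[14] A. Budhiraja, H.J. Kushner, Approximation and limit results for nonlinear filters over an infinite time interval, SIAM J. Control Optim. 37 (1999) 1946–1979.

[15] R. van Handel, Uniform time average consistency of Monte Carlo particle filters, Stochastic Process. Appl. 119 (2009) 3835–3861.

[16] V. Vovk, Derandomizing stochastic prediction strategies, Mach. Learn. 35 (1999) 247–282.
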